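# The Exact Anytime Competitive Ratio for Improving Bandits, and the Price of Fairness and of Limited Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Improving Multi-Armed Bandit (IMAB) problem, each of $k$ arms pays a reward that is a concave, non-decreasing function of its own number of pulls. Patil, Nair, Ghalme and Khan placed the best competitive ratio of a deterministic anytime algorithm between $k/2$ and $200k$, and showed that their algorithm eventually lets every arm approach its potential. We prove that the optimal ratio is exactly $k$. Our algorithm attains it at every horizon $T\ge 2k$ while giving each arm at least $\lfloor T/2k\rfloor-1$ pulls. For every larger guaranteed share we also find the exact optimal ratio.

Unrestricted randomization is known to lower the ratio to $\Theta(\sqrt k)$. We show that with $b$ random bits in total the optimal ratio is $\Theta(k/2^b+\sqrt k)$. Hence $\frac12\log_2k\pm O(1)$ bits are necessary and sufficient for the randomized rate. Finally, we determine the optimal ratio, up to absolute constants, for every combination of guaranteed share and number of bits.

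## 1 Introduction

A school that assigns tutoring hours, or an employer that assigns projects, changes the abilities of the people it selects. The Improving Multi-Armed Bandit (IMAB) problem [4] isolates this effect. There are $k$ arms, and the $n$-th pull of arm $i$ pays $f_i(n)$, where $f_i$ is an unknown learning curve with diminishing returns. A decision-maker often cannot tell when the process will end. She then needs an *anytime* algorithm, whose reward is close to the offline optimum whenever it is stopped.

Two arms can behave identically for a long time before one stalls and the other keeps improving. Only further pulls can tell them apart, so even a decision-maker who cares only about reward has a reason to spread opportunities. Patil, Nair, Ghalme and Khan [7] made this precise. They gave a deterministic anytime algorithm with competitive ratio $O(k)$, and a lower bound of $k/2$. (The arXiv version states the upper bound as $32k$; its proof gives $200k$.) Their algorithm also brings each arm arbitrarily close to its limiting reward, although no rate is given. Later work showed that randomized algorithms achieve $\Theta(\sqrt k)$ in expectation [2, 5].

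Three questions remain. What is the best guarantee that holds with certainty? How many pulls can be promised to every arm, and at what cost? How much randomness does it take to pass from $k$ to $\sqrt k$?

**Our Results:** Call an algorithm *$\rho$-fair* if, at all times, each arm has received a $\rho$ fraction of its equal share $T/k$, up to rounding.

1. *The exact deterministic ratio* (Theorems 2 and 4). The optimal ratio of deterministic $\rho$-fair anytime algorithms is exactly
$$R(k,\rho)=\max_{j\in\{1,\dots,k\}}\frac{j}{(1-\rho+\rho j/k)^2}.\tag{1}$$
This equals $k$ for all $\rho\le1/2$. So the unconstrained optimum is $k$, and guaranteeing half of the equal share costs nothing in the worst case. For fixed $\rho\in(1/2,1)$ the ratio is asymptotic to $k/(4\rho(1-\rho))$, and for $\rho=1$ it is $k^2$.

2. *The value of each random bit* (Theorems 3 and 5). With $b$ random bits for the entire run, the optimal ratio is $\Theta(k/2^b+\sqrt k)$. The known deterministic and randomized rates are the two ends of this curve.

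3. *Both constraints together* (Theorems 3 and 6). Let $\gamma=\max\{1-\rho,1/k\}$. On long horizons, the optimal ratio of $\rho$-fair $b$-bit algorithms is within absolute constant factors of
$$\Psi(k,\rho,b)=\min\left\{\frac{\max\{k/2^b,\sqrt k\}}{\gamma^2},\ \max\Big\{\frac{k}{\gamma\,2^{b/2}},\ \Big(\frac{k}{\gamma^2}\Big)^{2/3}\Big\}\right\}.\tag{2}$$

These guarantees can be combined. One algorithm has ratio arbitrarily close to $k$ with certainty, has ratio $O(\sqrt k)$ in expectation, and gives every arm almost half of its equal share (Corollary 7).

### 1.1 Related Work

Heidari, Kearns and Roth [4] introduced the model and studied policy regret with a known horizon. The work closest to ours is [7], whose main theorem we sharpen.

Blum and Ravichandran [2] proved a randomized lower bound of $\sqrt k/3$. They gave upper bounds of $O(\sqrt k)$ when the scale of the best arm is known, and $O(\sqrt k\log k)$ otherwise. Blum, Garicano, Ravichandran and Sharma [1] refined these bounds under stronger curvature assumptions. Li [5] removed the logarithm and obtained the order $\Theta(\sqrt k+k/T)$ at every horizon, also for anytime algorithms. Li's probe-and-commit algorithm draws a uniformly random set of about $\sqrt k$ arms in each phase, which takes on the order of $\sqrt k\log k$ bits.

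Li also re-derives the deterministic order $\Theta(k)$ for $T\ge2k$, and points out that the bound of [7] needs a restriction on the horizon. Indeed, the deterministic ratio is unbounded for $T<k$ and is $k(k+1)/2$ at $T=k$. We know of no earlier work on IMAB that determines the deterministic constant, the cost of quotas, or the dependence on the number of random bits.

We borrow several ideas:

- Our hard instances use the linear-then-flat curves of [7, 2].
- Our index $f_i(n)/n$ is a scale-free form of the test in [2], which compares $f_i(n)$ with a line of known slope.
- Exploring a subset of arms and then playing the best value seen is the pattern of [5]. Restarting in doubling epochs appears in [2, 5].
- Our notion of fairness, and its enforcement by overriding a learning rule, come from Patil, Ghalme, Nair and Narahari [6], who studied stochastic bandits.
- Online algorithms with a bounded number of random bits were introduced in [8]; see [3] for metrical task systems.

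All the results we use are proved below.

## 2 Model and Preliminaries

We write $[k]=\{1,\dots,k\}$ and $D(n)=n(n+1)/2$.

**Model and Problem Definition:** An instance $I$ has $k\ge2$ arms. Arm $i$ has a non-decreasing reward function $f_i:\{0,1,2,\dots\}\to[0,1]$ with
$$f_i(n+1)-f_i(n)\le f_i(n)-f_i(n-1)\qquad(n\ge1).$$
At each step the algorithm pulls one arm. If this is the $n$-th pull of arm $i$, it observes and earns $f_i(n)$. Let $\mathtt{Rew}_i(N)=\sum_{n=1}^Nf_i(n)$, and let $N_i(t)$ be the number of pulls of arm $i$ in steps $1,\dots,t$. The total reward is $\mathtt{ALG}(I,T)=\sum_i\mathtt{Rew}_i(N_i(T))$. An anytime algorithm is not told $T$.

The *index* of arm $i$ after $n$ pulls is $\varphi_i(n)=f_i(n)/n$, with $\varphi_i(0)=\infty$. It is non-increasing in $n$ (Lemma 10).

**Offline Optimal Algorithm:** Let $\mathtt{OPT}(I,T)$ be the largest reward obtainable with $T$ pulls. We omit $I$ when it is clear.

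**Proposition 1** ([4]). $\mathtt{OPT}(I,T)=\max_i\mathtt{Rew}_i(T)$.

**Performance Metrics:** The instance is fixed before the algorithm makes any random choice.

**Definition 1.** The competitive ratio $\mathtt{CR}_{\mathtt{ALG}}(T)$ is the infimum of all $\alpha$ such that $\alpha\,\mathbb E[\mathtt{ALG}(I,T)]\ge\mathtt{OPT}(I,T)$ for every instance $I$ with $k$ arms.

**Definition 2.** For $\rho\in[0,1]$, an algorithm is *$\rho$-fair* if $N_i(T)\ge\lfloor\rho T/k\rfloor-1$ for every instance, arm, horizon and outcome of its random choices.

This is the notion of [6] with tolerance one. Every algorithm is $0$-fair. The benchmark $\mathtt{OPT}$ is not required to be fair.

**Definition 3.** A *$b$-bit algorithm* draws a *seed* of $b$ fair bits before its first step and is deterministic afterwards. The value $b=\infty$ denotes unrestricted randomization.

Throughout, $R$, $\Psi$ and $\gamma$ are as in the introduction, and
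$$\mu_j=1-\rho+\frac{\rho j}{k},\qquad h(y)=\max\{y/2^b,\sqrt y\}.$$
Appendix A collects their elementary properties.

## 3 Lower Bounds

Both lower bounds use one family of instances, with integer parameters $j\in[k]$ and $1\le x\le H$. In the instance $I_0$,
$$f_i(n)=\frac{\min\{n,x\}}{H}\quad(i\le j),\qquad f_i(n)=0\quad(i>j).$$
For $m\in[j]$, the instance $I_m$ is the same except that $f_m(n)=\min\{n,H\}/H$. An algorithm cannot tell $I_m$ from $I_0$ until it pulls arm $m$ more than $x$ times. Meanwhile, fairness forces it to spend pulls on the $k-j$ worthless arms.

**Deterministic Algorithms:** We stop the process when the last of the first $j$ arms reaches $x$ pulls. Exploiting the other arms beforehand only postpones this moment, and the optimum grows quadratically during the delay.

**Theorem 2.** *Every deterministic $\rho$-fair anytime algorithm satisfies*
$$\limsup_{T\to\infty}\mathtt{CR}_{\mathtt{ALG}}(T)\ge R(k,\rho).$$
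*In particular, this limit superior is at least $k$ for every deterministic anytime algorithm.*

**Algorithms with Few Random Bits:** Here we choose $x$ so that each seed can test only a few arms. We then hide the good arm where it is least likely to be tested.

**Theorem 3.** *Let $b\in\{0,1,\dots,\infty\}$ and $T\ge2k^2$. Every $\rho$-fair $b$-bit algorithm, even one that knows $T$, satisfies $\mathtt{CR}_{\mathtt{ALG}}(T)\ge\Psi(k,\rho,b)/64$. In particular, every $b$-bit algorithm has $\mathtt{CR}_{\mathtt{ALG}}(T)\ge\max\{k/2^b,\sqrt k\}/64$.*

The proofs are in Appendix B.

## 4 Optimal Algorithms for Improving Bandits

### 4.1 Algorithms and their Guarantees

The first algorithm serves an arm that has fallen behind its quota, if there is one. Otherwise it pulls the arm whose latest reward is largest relative to the number of opportunities it has had.

> **Algorithm 1: Index rule with quota $\rho$.** At step $t=1,2,\dots$:
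>
> 1. If $\min_iN_i(t-1)+1\le\rho t/k$, pull an arm with the fewest pulls. Call this step *forced*.
> 2. Otherwise pull an arm that maximizes $\varphi_i(N_i(t-1))$. Call this step *free*.

In all our algorithms, ties go to the lowest-numbered arm. With two heaps, a step of Algorithm 1 takes $O(\log k)$ operations.

**Theorem 4.** *Algorithm 1 is $\rho$-fair, and $\mathtt{CR}_{\mathtt{ALG}}(T)\le R(k,\rho)$ for every $T\ge2k$. In particular, with $\rho=1/2$ it has ratio at most $k$ and gives every arm at least $\lfloor T/2k\rfloor-1$ pulls.*

By Theorem 2, this bound cannot be lowered for any $k$ or $\rho$. Theorem 4 also gives a rate for the fairness guarantee of [7]. With $\rho=1/2$, an arm that needs $n$ pulls to come within $\varepsilon$ of its limiting reward gets there by step $2k(n+1)$, whatever the other arms do.

The second algorithm uses its seed to select a *pool* of arms. The pools are arranged so that any two have a cell of arms in common. We describe it for any number $J\ge1$ of arms, since it is later used as a subroutine.

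> **Algorithm 2: Overlapping pools, for $J$ arms and $b$ bits.**
>
> 1. Let $g\in\{1,2,4,\dots\}$ be the smallest power of two with $g\ge\min\{2^b,\sqrt J\}$. Create a cell $C_{ss'}=C_{s's}$ for each unordered pair $s,s'\in[g]$, allowing $s=s'$. Deal the arms cyclically into these $g(g+1)/2$ cells, beginning with the cells $C_{ss}$.
> 2. Draw $s\in[g]$ uniformly, and let $P_s=\bigcup_{s'\in[g]}C_{ss'}$.
> 3. *Explore* in the odd steps: run Algorithm 1 with $\rho=0$ on $P_s$, using private counters.
> 4. *Exploit* in the even steps: pull an arm that has produced the largest reward reported to the exploration so far.

A routine with *private counters* is told $f_i(n)$ on its own $n$-th pull of arm $i$. This is always possible and loses no reward (Lemma 11).

**Theorem 5.** *Algorithm 2 is anytime and uses $\min\{b,\lceil\frac12\log_2J\rceil\}$ random bits. On $J$ arms,*
$$\mathtt{CR}_{\mathtt{ALG}}(T)\le48\,h(J)\qquad\text{for every }T\ge32\,h(J).$$
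*For $J=k$ the bound is $48\max\{k/2^b,\sqrt k\}$.*

Under a demanding quota, few steps remain for exploration. The third algorithm therefore uses the compulsory pulls to draw up a shortlist. Its size is
$$J=\max\{j\in[k]:\ j\,h(j)\le\gamma^2k^2\}.\tag{3}$$

> **Algorithm 3: Shortlisting, for $1/2\le\rho\le1-1/k$.**
>
> 1. In the steps $t$ with $\lceil\rho t\rceil>\lceil\rho(t-1)\rceil$, run round robin on all $k$ arms. Call the other steps *spare*.
> 2. Let $t_e=2k\cdot2^e$ for $e\ge0$. After step $t_e$, let $A_e$ consist of the $J$ arms with the largest values of $\mathtt{Rew}_i(2^e)$.
> 3. In the spare steps of $(t_e,2t_e]$, run a new copy of Algorithm 2 on $A_e$, using private counters. All copies use the same seed. In the spare steps up to $t_0$, pull arm 1.

**Theorem 6.** *For all $k\ge2$, $\rho\in[0,1]$ and $b\in\{0,1,\dots,\infty\}$, there is a $\rho$-fair $b$-bit anytime algorithm with $\mathtt{CR}_{\mathtt{ALG}}(T)\le4000\,\Psi(k,\rho,b)$ for every $T\ge128k$.*

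The constants in Theorems 3, 5 and 6 are not optimized. Formula (2) shows that quotas can change the value of randomness. Without a quota, each bit halves $\Psi$ until it reaches $\sqrt k$. When $1-\rho=k^{-1/2}$, we have $\Psi=\max\{k^{3/2}2^{-b/2},k^{4/3}\}$, so a bit gains at most a factor $\sqrt2$.

**Corollary 7.** *For each integer $p\ge2$ there is a $\frac12(1-\frac1p)$-fair anytime algorithm that uses $\lceil\frac12\log_2k\rceil$ bits and satisfies, for all $T\ge32pk$,*
$$\mathtt{ALG}(T)\ge\frac{(1-1/p)^2}{k}\,\mathtt{OPT}(T)\ \text{ for every seed},\qquad \mathbb E[\mathtt{ALG}(T)]\ge\frac{\mathtt{OPT}(T)}{52p^2\sqrt k}.$$

### 4.2 Proof Sketch of Theorem 4

The largest current index gives both a lower bound on the reward collected and an upper bound on the reward missed.

**Lemma 8.** *Run Algorithm 1 for $T\ge k$ steps and write $N_i=N_i(T)$. Let $\lambda=\max_i\varphi_i(N_i)$, attained by arm $\ell$. Then $\lambda<\infty$, and there is a set $S$ of arms containing $\ell$ such that:*

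*(a) $N_i\le\rho T/k$ for $i\notin S$;*

*(b) $\mathtt{Rew}_\ell(N_\ell)\ge\lambda D(N_\ell)$, and $\mathtt{Rew}_i(N_i)\ge\lambda(D(N_i)-1)$ for $i\in S$;*

*(c) $\mathtt{Rew}_i(T)\le\mathtt{Rew}_i(N_i)+\lambda(D(T)-D(N_i))$ for every arm $i$.*

Let $j=|S|$. By (a), the arms of $S$ receive at least $\mu_jT$ pulls. By (b) and Cauchy–Schwarz, they earn at least $\lambda D(T)\mu_j^2/j$ once $T\ge2k$. By (c), the optimum exceeds $\lambda D(T)$ only by an amount that the algorithm has also collected. Appendix C gives the full proof.

### 4.3 Proof Sketch of Theorems 5 and 6

In Algorithm 2, a cell has at most $c=\lceil2J/(g(g+1))\rceil$ arms, and a pool has at most $L=gc$ arms. Let $v_s(n)$ be the largest reward reported in the first $n$ exploration pulls under seed $s$.

**Lemma 9.** *For every arm $*$ among the $J$ arms and every $n\ge1$,*
$$\frac1g\sum_{s\in[g]}v_s(n)\ \ge\ \frac{f_*(n)}{L}\Big(1-\frac Ln\Big).$$

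This is the bound one would expect if every pool contained $*$, although at most two do. The reason is that a pool containing $*$ spends all its exploration on arms with a high index. Each such arm is also available to the other pool of its cell. That pool either pulls it equally far or is kept occupied by other high-index arms. An extremal choice of pool handles the second possibility.

Summing Lemma 9 over the exploitation steps gives Theorem 5 (Appendix D). For Theorem 6, if the best arm is shortlisted, then Theorem 5 applies to the spare steps. Otherwise $J$ arms have done at least as well as the best arm in their compulsory pulls, and those pulls alone earn enough (Appendix E).

## 5 Conclusion and Future Work

The optimal deterministic anytime ratio for improving bandits is $k$. It remains $k$ when every arm is promised half of its equal share, and formula (1) gives the exact cost of any larger promise. With $b$ random bits, formula (2) gives the optimal ratio on long horizons up to constants.

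Two problems remain open here. Theorem 2 chooses the stopping time, so it does not determine the leading constant for deterministic algorithms that know $T$. Also, our bounds for finite $b\ge1$ are tight only up to constant factors. We do not know the exact ratio even for one bit.

## A Additional Preliminaries

*Proof of Proposition 1.* Since $f_i$ is non-decreasing, $\mathtt{Rew}_i(N_i)\le(N_i/T)\,\mathtt{Rew}_i(T)$ for $N_i\le T$. Summing over any allocation with $\sum_iN_i=T$ gives at most $\max_i\mathtt{Rew}_i(T)$. Pulling a maximizing arm throughout attains this value. ∎

The next lemma is standard; see, for example, [5].

**Lemma 10.** *The index $\varphi_i$ is non-increasing, and $\mathtt{Rew}_i(n)\ge(n/T)^2\,\mathtt{Rew}_i(T)$ for $1\le n\le T$.*

*Proof.* Concavity and $f_i(0)\ge0$ give $f_i(n)\ge n\,(f_i(n+1)-f_i(n))$, which rearranges to $\varphi_i(n)\ge\varphi_i(n+1)$. The quotient $\mathtt{Rew}_i(n)/D(n)$ is the average of $\varphi_i(1),\dots,\varphi_i(n)$ with weights $1,\dots,n$. It is therefore non-increasing too. Finally, $D(n)/D(T)\ge(n/T)^2$. ∎

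**Lemma 11.** *Suppose the time steps are divided among several routines. Each routine can be run with private counters, so that it behaves as it would alone on a fresh copy of the instance. Each pull earns at least the reward reported to the routine.*

*Proof.* When a routine requests its $n$-th pull of arm $i$, pull that arm. This is the $n'$-th actual pull of the arm for some $n'\ge n$. Thus $f_i(n)$ has been observed and can be reported, and the actual reward is $f_i(n')\ge f_i(n)$. ∎

**Lemma 12.** *We have $k\le R(k,\rho)\le k^2$ and $R(k,1)=k^2$. The equality $R(k,\rho)=k$ holds if and only if $\rho\le1/(1+\sqrt{1-1/k})$, and so it holds for all $\rho\le1/2$. For fixed $\rho\in[1/2,1)$, $R(k,\rho)/k\to1/(4\rho(1-\rho))$ as $k\to\infty$.*

*Proof.* The term $j=k$ in (1) equals $k$. Since $\mu_j\ge j/k$, the $j$-th term is at most $k^2/j$, with equality when $\rho=1$.

For $j<k$, the inequality $j/\mu_j^2\le k$ says that $1-\rho(1-j/k)\ge\sqrt{j/k}$. This is equivalent to $\rho\le1/(1+\sqrt{j/k})$, which is most restrictive at $j=k-1$.

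Lastly, AM–GM gives $\mu_j^2\ge4\rho(1-\rho)j/k$. The choice $j=\lceil k(1-\rho)/\rho\rceil$ makes this asymptotically tight. ∎

**Lemma 13.** *The integer $J$ in (3) exists. With $\Psi=\Psi(k,\rho,b)$, it satisfies:*

*(a) $\Psi/2\le h(J)/\gamma^2\le\Psi$;*

*(b) if $J<k$, then $k^2/J\le2\Psi$;*

*(c) $h(J)\le\gamma k$.*

*Proof.* The function $y\,h(y)=\max\{y^2/2^b,y^{3/2}\}$ is increasing. It equals $\gamma^2k^2$ at
$$z=\min\{\gamma k\,2^{b/2},(\gamma k)^{4/3}\}\ge1.$$
Hence $J=\lfloor\min\{k,z\}\rfloor\ge1$. The number $h(z)/\gamma^2=k^2/z$ is the second entry of the minimum in (2). Therefore $\Psi=h(\min\{k,z\})/\gamma^2$.

Part (a) follows from $J\le\min\{k,z\}\le2J$ and $h(2J)\le2h(J)$. If $J<k$, then $z<k$, so $\Psi=k^2/z\ge k^2/(2J)$. This is (b). For (c), $h(J)\le J$ gives $h(J)^2\le J\,h(J)\le\gamma^2k^2$. ∎

## B Missing Proofs from Section 3

We use two facts about the instances of Section 3, for $m\in[j]$ and $T\le H$.

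First, $\mathtt{OPT}(I_m,T)=D(T)/H$.

Second, suppose that under a fixed seed the run on $I_0$ has $N_m(T)\le x$. Then the runs on $I_0$ and $I_m$ have the same pulls and rewards through step $T$. This follows by induction on the step, since the instances agree on every value requested.

### B.1 Proof of Theorem 2

Let $j$ attain the maximum in (1). Fix $x\ge1$, put $H=2k^2x$, and run the algorithm on $I_0$.

**Case 1: some arm $m\in[j]$ has fewer than $x$ pulls after $H$ steps.** Take $T=H$. Every reward earned on $I_m$ by step $T$ is at most $x/H$. Hence
$$\mathtt{CR}_{\mathtt{ALG}}(T)\ge\frac{D(H)}{Hx}\ge k^2\ge R(k,\rho).$$

**Case 2: otherwise.** Let $T\le H$ be the first step after which every arm of $[j]$ has at least $x$ pulls. The arm $m$ pulled at step $T$ lies in $[j]$ and has exactly $x$ pulls. So the run on $I_m$ is the same through step $T$.

Put $M=\sum_{i\le j}N_i(T)\ge jx$. An arm of $[j]$ with $N\ge x$ pulls has earned $(Nx-x(x-1)/2)/H$. Using $(M-jx)^2\ge0$ and $jx\le M$, we get
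$$H\cdot\mathtt{ALG}(I_m,T)=Mx-\frac{jx^2}{2}+\frac{jx}{2}\le\frac{M^2}{2j}+\frac M2.$$
By fairness, each of the other $k-j$ arms has at least $\rho T/k-2$ pulls. Thus $M\le\mu_jT+2k$, and
$$\mathtt{CR}_{\mathtt{ALG}}(T)\ge\frac{T^2}{(\mu_jT+2k)^2/j+\mu_jT+2k}.$$
As $T\to\infty$, the right side tends to $j/\mu_j^2=R(k,\rho)$.

In both cases the chosen horizon satisfies $T\ge x$. Letting $x\to\infty$ proves the theorem. ∎

### B.2 Proof of Theorem 3

Take $J$ from (3), and write $h=h(J)$, so that $1\le h\le J$. Put
$$d=\lceil T/k\rceil,\qquad u=(1-\rho)T+2k.$$
Then $d\le2T/k\le T$. Also $u\le2\gamma T$, because $2k\le T/k\le\gamma T$.

By fairness, the numbers $N_i(T)-(\rho T/k-2)$ are non-negative, and their sum is $u$. Since $d\ge\rho T/k-2$, on every instance and for every seed we have
$$\sum_i\max\{N_i(T)-d,\,0\}\le u.\tag{4}$$
Use the instances with $j=J$, $x=d+\lfloor u/h\rfloor$ and $H=3T$. Note that $x\le H$.

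Say that a seed *opens* an arm of $[J]$ if, on $I_0$, it pulls that arm more than $x$ times by step $T$. An opened arm contributes more than $u/h$ to (4). So each seed opens fewer than $h$ arms.

If $h=J/2^b$, the $2^b$ seeds together open fewer than $J$ arms, and some arm of $[J]$ is never opened. Otherwise $h=\sqrt J$, and by averaging some arm of $[J]$ is opened with probability at most $h/J=1/h$. In either case, fix $m\in[J]$ that is opened with probability at most $1/h$.

Now consider $I_m$, with rewards multiplied by $H$. The first $d$ pulls of the arms in $[J]$ earn at most $Jd^2$ in total. By (4), these arms receive at most $u$ further pulls.

If the seed does not open $m$, each further pull earns at most $x\le d+u/h$. For any seed, each earns at most $d+u$, since by (4) no arm has more than $d+u$ pulls. Therefore
$$H\cdot\mathbb E[\mathtt{ALG}(I_m,T)]\le Jd^2+ud+\frac{2u^2}{h}.$$
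We have $ud\le\frac12(Jd^2+u^2/J)\le\frac12(Jd^2+u^2/h)$. Also $J/k^2\le\gamma^2/h$ by (3). It follows that
$$H\cdot\mathbb E[\mathtt{ALG}(I_m,T)]\le\frac32Jd^2+\frac{5u^2}{2h}\le T^2\Big(\frac{6J}{k^2}+\frac{10\gamma^2}{h}\Big)\le\frac{16\gamma^2T^2}{h}.$$
Since $H\cdot\mathtt{OPT}(I_m,T)\ge T^2/2$, the ratio is at least $h/(32\gamma^2)$. By Lemma 13(a), this is at least $\Psi/64$. The last assertion of the theorem follows from $\Psi(k,0,b)=h(k)$. ∎

## C Proof of Theorem 4: Competitive Analysis of Algorithm 1

*Proof of Lemma 8.* While some arm has no pulls, both rules of the algorithm select such an arm. So every $N_i\ge1$, and $\lambda<\infty$. Let $S$ consist of $\ell$ and all arms whose most recent pull was free.

(a) If $i\notin S$, its most recent pull was forced, at some step $t\le T$. Hence $N_i=N_i(t-1)+1\le\rho t/k\le\rho T/k$.

(b) By Lemma 10, $f_\ell(n)\ge\lambda n$ for $n\le N_\ell$, which gives the bound for $\ell$. It also shows that the index of $\ell$ was at least $\lambda$ throughout the run. So every free pull went to an arm whose index at that moment was at least $\lambda$.

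Let $i\in S\setminus\{\ell\}$. If $N_i=1$, the claimed lower bound is zero. If $N_i\ge2$, its most recent pull shows that $\varphi_i(N_i-1)\ge\lambda$. Hence $f_i(n)\ge\lambda n$ for $n\le N_i-1$, and $f_i(N_i)\ge\lambda(N_i-1)$ by monotonicity. These bounds sum to $\lambda(D(N_i)-1)$.

(c) For $n>N_i$ we have $f_i(n)\le n\,\varphi_i(N_i)\le\lambda n$. Sum over $N_i<n\le T$. ∎

*Proof of Theorem 4.*

**Fairness.** We may assume $\rho>0$. Let $\tau_n=\lceil nk/\rho\rceil$, so that $\tau_{n+1}\ge\tau_n+k$. We claim that every arm has at least $n-1$ pulls before step $\tau_n$. This is trivial for $n=1$.

Suppose it holds for $n$. At any step $t\ge\tau_n$ we have $n\le\rho t/k$. So, as long as some arm has exactly $n-1$ pulls, the step is forced and such an arm is pulled. After $k$ steps no such arm remains, which proves the claim for $n+1$.

Given $T$, let $n=\lfloor\rho T/k\rfloor$. If $n\ge1$, then $\tau_n\le T$, so $N_i(T)\ge n-1$. If $n=0$, there is nothing to prove.

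**Competitive ratio.** Let $T\ge2k$ and $R=R(k,\rho)$. Use the notation of Lemma 8, and put $j=|S|$ and $M=\sum_{i\in S}N_i$. By part (a),
$$M\ge T-\frac{(k-j)\rho T}{k}=\mu_jT\ge\frac{jT}{k}\ge2j.\tag{5}$$
Define $w_\ell=D(N_\ell)$, $w_i=D(N_i)-1$ for $i\in S\setminus\{\ell\}$, and $w_i=0$ for $i\notin S$. Let $W=\sum_iw_i$.

By (5), $2(j-1)\le M(j-1)/j$. Together with Cauchy–Schwarz, this gives
$$2W=\sum_{i\in S}N_i^2+M-2(j-1)\ge\frac{M^2}{j}+\frac Mj\ge\frac{\mu_j^2}{j}\,(T^2+T).$$
The last step uses $M\ge\mu_jT$ and $\mu_j\le1$. Hence $RW\ge D(T)$.

By part (b), each surplus $E_i=\mathtt{Rew}_i(N_i)-\lambda w_i$ is non-negative. Let $*$ be an optimal arm for horizon $T$. Then
$$\mathtt{ALG}(T)=\lambda W+\sum_iE_i\ge\lambda W+E_*.$$
By part (c), and since $w_*\le D(N_*)$ and $R\ge1$,
$$\mathtt{OPT}(T)\le\lambda D(T)+E_*\le R\,(\lambda W+E_*)\le R\cdot\mathtt{ALG}(T).$$
The statement for $\rho=1/2$ follows from Lemma 12. ∎

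## D Proof of Theorem 5: Competitive Analysis of Algorithm 2

The choice of $g$ gives $\log_2g=\min\{b,\lceil\frac12\log_2J\rceil\}$, which is the number of bits used. It also gives $J/h(J)\le g<2\sqrt J$.

We have $g\le J$. For $J\ge4$ this follows from $2\sqrt J\le J$, and for $J\le3$ it follows directly from the definition. So every cell $C_{ss}$, and hence every pool, is non-empty. Moreover,
$$L=gc\le\frac{2J}{g+1}+g\le2h(J)+2\sqrt J\le4h(J).\tag{6}$$

*Proof of Lemma 9.* All counts and indices in this proof refer to the exploration routine. Put $\lambda=f_*(n)/n$. Call a seed *saturated* if each of its first $n$ exploration pulls goes to an arm whose index just before that pull is at least $\lambda$.

A seed whose pool contains $*$ is saturated. Indeed, $\varphi_*(N)\ge\lambda$ for all $N\le n$, and exploration always pulls an arm of largest index. So saturated seeds exist. Among them, choose $s$ with the **smallest** value of $v_s(n)$.

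Let $n_i$ be the number of pulls of arm $i$ among the first $n$ exploration pulls of $s$. We claim that
$$v_{s'}(n)\ge\lambda(n_i-1)\qquad\text{for all }s'\in[g]\text{ and }i\in C_{ss'}.\tag{7}$$
This is trivial if $n_i\le1$, so let $n_i\ge2$. Since $s$ is saturated, $\varphi_i(n_i-1)\ge\lambda$. That is, $f_i(n_i-1)\ge\lambda(n_i-1)$.

**Case 1: $s'$ is saturated.** By the choice of $s$, we have $v_{s'}(n)\ge v_s(n)\ge f_i(n_i-1)$.

**Case 2: $s'$ is not saturated.** Just before one of its first $n$ exploration pulls, every arm of $P_{s'}$ has index below $\lambda$. Arm $i$ belongs to $P_{s'}$, and its index is at least $\lambda$ at all counts up to $n_i-1$. So $s'$ has by then pulled $i$ at least $n_i$ times. Again $v_{s'}(n)\ge f_i(n_i-1)$.

This proves (7). The cells $C_{s1},\dots,C_{sg}$ partition $P_s$, and each has at most $c$ arms. Summing (7) therefore gives
$$c\sum_{s'\in[g]}v_{s'}(n)\ge\lambda\sum_{i\in P_s}(n_i-1)\ge\lambda(n-L).$$
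Dividing by $L=gc$ completes the proof. ∎

*Proof of Theorem 5.* Let $T\ge32h(J)$, and let $*$ be an optimal arm for horizon $T$. Put $n_0=\lfloor T/2\rfloor$. By (6), $n_0\ge4L$.

By monotonicity, step $2n$ earns at least $v_s(n)$. Writing $a_n=\max\{0,1-L/n\}$, Lemma 9 gives
$$\mathbb E[\mathtt{ALG}(T)]\ge\frac1L\sum_{n=1}^{n_0}f_*(n)\,a_n\ge\frac{\mathtt{Rew}_*(n_0)}{L}\cdot\frac1{n_0}\sum_{n=1}^{n_0}a_n.$$
The second step is Chebyshev's sum inequality, which applies because both sequences are non-decreasing. As $a_n$ is non-decreasing and $n_0\ge4L$,
$$\frac1{n_0}\sum_{n=1}^{n_0}a_n\ge\frac1{4L}\sum_{n=1}^{4L}a_n\ge\frac1{4L}\int_L^{4L}\Big(1-\frac Ly\Big)dy=\frac{3-\ln4}{4}>\frac25.$$
The proof of Lemma 10 shows that $\mathtt{Rew}_*(n)/D(n)$ is non-increasing. Since $T\le2n_0+1$ and $n_0\ge4$,
$$\mathtt{Rew}_*(n_0)\ge\frac{D(n_0)}{D(2n_0+1)}\,\mathtt{OPT}(T)=\frac{n_0}{4n_0+2}\,\mathtt{OPT}(T)\ge\frac29\,\mathtt{OPT}(T).$$
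Combining these bounds with (6),
$$\mathbb E[\mathtt{ALG}(T)]\ge\frac{4\,\mathtt{OPT}(T)}{45L}\ge\frac{\mathtt{OPT}(T)}{48\,h(J)}.\qquad∎$$

## E Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* First suppose that $1/2\le\rho\le1-1/k$, so that $\gamma=1-\rho$. We analyze Algorithm 3.

Among the first $t$ steps, $\lceil\rho t\rceil$ belong to round robin and $\lfloor\gamma t\rfloor$ are spare. So every arm has at least $\lfloor\rho t/k\rfloor$ pulls, and the algorithm is $\rho$-fair. In particular, every arm has at least $2^e$ pulls by step $t_e$, so $A_e$ can be computed then. The set $A_e$ depends on the instance but not on the seed. All copies of Algorithm 2 share one seed, so at most $b$ bits are used.

Fix $T\ge128k$ and an optimal arm $*$ for this horizon. Choose $e\ge0$ with $2t_e\le T<4t_e$. Then $2^e>T/(8k)$.

**Case 1: $*\notin A_e$.** Then $J<k$. Every $i\in A_e$ has been pulled at least $2^e$ times and satisfies $\mathtt{Rew}_i(2^e)\ge\mathtt{Rew}_*(2^e)$. Lemmas 10 and 13(b) give
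$$\mathtt{ALG}(T)\ge J\cdot\mathtt{Rew}_*(2^e)\ge\frac{J}{64k^2}\,\mathtt{OPT}(T)\ge\frac{\mathtt{OPT}(T)}{128\,\Psi}.$$

**Case 2: $*\in A_e$.** The copy of Algorithm 2 on $A_e$ runs for
$$n=\lfloor2\gamma t_e\rfloor-\lfloor\gamma t_e\rfloor\ge\lfloor\gamma t_e\rfloor$$
steps, all within the horizon. By Lemma 13(c) and (6),
$$\gamma t_e>\gamma T/4\ge32\gamma k\ge32h(J)\ge8L.$$
As $8L$ is a positive integer, we get $n\ge8L$ and $n\ge\frac89\gamma t_e\ge\frac29\gamma T$.

The proof of Theorem 5 uses its assumption on the horizon only to ensure that the horizon is at least $8L$. Its conclusion therefore holds for these $n$ steps. Since $A_e$ does not depend on the seed, Lemmas 11, 10 and 13(a) give
$$\mathbb E[\mathtt{ALG}(T)]\ge\frac{\mathtt{Rew}_*(n)}{48\,h(J)}\ge\frac{4\gamma^2}{81}\cdot\frac{\mathtt{OPT}(T)}{48\,h(J)}\ge\frac{\mathtt{OPT}(T)}{972\,\Psi}.$$

Thus the ratio is at most $972\,\Psi(k,\rho,b)$ when $1/2\le\rho\le1-1/k$.

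If $\rho<1/2$, run Algorithm 3 with quota $1/2$, which is also $\rho$-fair. This decreases $\gamma$ by a factor of at most $2$, so it increases (2) by a factor of at most $4$. The ratio is then at most $3888\,\Psi(k,\rho,b)$.

If $\rho>1-1/k$, then $\gamma=1/k$ and $\Psi=k^2$. Algorithm 1 has ratio at most $k^2$, by Theorem 4 and Lemma 12. ∎

*Proof of Corollary 7.* Give every $p$-th step to Algorithm 2, with $J=k$ and $b=\lceil\frac12\log_2k\rceil$, so that $h(k)=\sqrt k$. Give the other steps to Algorithm 1 with $\rho=1/2$. Both use private counters.

By step $T$, Algorithm 1 has had at least $(1-1/p)T$ steps. The fairness claim follows from Theorem 4. For $T\ge32pk$ this number of steps is at least $2k$, so Theorem 4 and Lemmas 10 and 11 give the first inequality.

Algorithm 2 has had $n=\lfloor T/p\rfloor\ge32k$ steps, and $n\ge\frac{32}{33}\cdot\frac Tp$. By Theorem 5 and Lemmas 10 and 11, the ratio in expectation is at most $48\,(33/32)^2p^2\sqrt k\le52p^2\sqrt k$. ∎
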